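# Similarity-Based Learning and Selection in Finite Games with Many Dissimilar Signals

Claude

*Autonomous unpublished manuscript*

# Introduction

Börgers and Mailath study players who best reply to what their opponents did in the last $N$ periods with a signal similar to the current one. Their selection result concerns $2\times2$ games with two strict Nash equilibria. Under a dissimilarity assumption (1) and a connectedness assumption (2), one of these equilibria is eventually played at every signal.

This paper asks:

1. What does the same learning rule select in an arbitrary finite game?
2. How much dissimilarity among signals does selection require?

Throughout, memory is finite and signals do not affect payoffs. Ties are broken by a fixed, possibly random, rule that depends only on the remembered frequencies.

Findings:

1. **Selection in all finite games (Proposition 2, the main result).** Consider any number of players, and let $m=\min_i|A^{-i}|$. With two players, $m$ is the size of the smaller action set. Assume (2), and suppose there is a *ladder of height $m$*: each player has a list of $m$ signals, none similar to a later one, and all combinations of these signals can occur. Then, for every $N$, play almost surely settles in one minimal set closed under the players' replies, the same set at all signals. In weakly acyclic games with unique best replies to pure profiles, this set is a strict Nash equilibrium. In generic games with large $N$ it is a minimal curb set, and (2) can be replaced by a weaker condition that every full-support signal distribution satisfies.
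2. **With two players, the height $m$ cannot be lowered (Proposition 4 and its corollary).** Assumptions (1) and (2) alone are insufficient already for a $3\times4$ game. For full-support signals, transitive similarity and large $N$, we obtain a necessary and sufficient condition.
3. **With strategic complements, the original assumptions suffice (Proposition 3).** This covers all two-player games with strictly increasing differences and unique best replies to pure actions, including the games of Börgers and Mailath.
4. **Their finite-memory conjecture is true (Proposition 1),** even when there are indifferences.

Related Literature:

- Tilman Börgers and George J. Mailath, Similarity-Based Learning and Similarity Equilibria, preliminary slides. This is the closest work. The model, the equilibrium concept and Assumptions (1) and (2) are theirs.
- Jakub Steiner and Colin Stewart, Contagion Through Learning, *Theoretical Economics* (2008), 431-458. There, similarity links games with different payoffs.
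- H. Peyton Young, The Evolution of Conventions, *Econometrica* (1993), 57-84; Sjaak Hurkens, Learning by Forgetful Players, *Games and Economic Behavior* (1995), 304-329. They obtain convergence to strict equilibria in weakly acyclic games and to minimal curb sets, respectively, by randomizing samples or beliefs. We borrow their method of constructing positive-probability paths. Here a player must use the whole memory attached to her signal, and the signals may be the only source of randomness.
- Kaushik Basu and Jörgen Weibull, Strategy Subsets Closed Under Rational Behavior, *Economics Letters* (1991), 141-146, introduce curb sets. A finite-sample version appears in Aurell and Karreskog, Stochastic Stability of a Recency Weighted Sampling Dynamic, arXiv:2009.12910.
- Wiesław Zielonka, Infinite Games on Finitely Coloured Graphs with Applications to Automata on Infinite Trees, *Theoretical Computer Science* (1998), 135-183. The induction in Lemma 2 resembles his recursion on sets of colours.
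- Donald Topkis, Equilibrium Points in Nonzero-Sum $n$-Person Submodular Games, *SIAM Journal on Control and Optimization* (1979), 773-787. The last step of Proposition 3 is a monotone iteration of this kind.

Future Work:

- Determine the optimal height with three or more players.
- Study the speed of selection, and selection with infinite memory.

# Similarity Equilibrium

Players $i=1,\dots,n$, with $n\ge2$, have finite action sets $A^i$, payoffs $u^i:\prod_jA^j\to\mathbb R$, and finite, disjoint signal sets $\Theta^i$. The signal profile $\theta$ has distribution $f$, with positive marginals and support $E$.

Each signal $v\in\Theta^i$ has a set $s(v)\subseteq\Theta^i$ of signals similar to it, with $v\in s(v)$. Similarity is *transitive* if $v'\in s(v)$ implies $s(v')\subseteq s(v)$. Neither transitivity nor symmetry is imposed unless stated.

**Definition.** Strategies $\sigma^i:\Theta^i\to A^i$ form a *similarity equilibrium* if each $\sigma^i(v)$ is a best reply to the distribution of $\sigma^{-i}(\theta^{-i})$ conditional on $\theta^i\in s(v)$.

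# Similarity-Based Learning

A signal $v\in\Theta^i$ *records* period $t$ if $\theta^i_t\in s(v)$. Its *memory* $w(v)$ lists the opponents' action profiles in the last $N$ earlier periods that it records.

Play starts from an arbitrary finite history in which every signal records some period. Afterwards, signal profiles are drawn independently from $f$. A player who receives $v$ best replies to the frequency distribution of $w(v)$, and we say that $v$ *plays* the chosen action.

Each player breaks ties by a fixed rule that depends only on this distribution. Any randomization is independent across players and periods. We use the following notation:

- $a^i_t(v)$ is the action that $i$ would choose in period $t$ on receiving $v$.
- $B^i(w)$ is the set of actions chosen with positive probability given memory $w$.
- A *word over* $X\subseteq A^{-i}$ is an element of $X^N$, and $B^i[X]=\bigcup_{w\in X^N}B^i(w)$.

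Almost surely all memories reach length $N$. From then on, the list of all memories is the *state* of a finite Markov chain.

**Definition.** A nonempty product set $C=\prod_iC^i$ is *$N$-curb* if $B^i[C^{-i}]\subseteq C^i$ for all $i$. It is *curb* if each $C^i$ contains all best replies to all beliefs in $\Delta(C^{-i})$.

Call a game *regular* if, for all $i$ and $X\subseteq A^{-i}$, every best reply to a belief in $\Delta(X)$ is the unique best reply to some belief in $\Delta(X)$. A game is *weakly acyclic* if from every action profile some path of unilateral best replies leads to a strict Nash equilibrium.

**Lemma 1.**

*(a) Regular games form an open set of full Lebesgue measure. For each regular game there is $N_0$ such that, for $N\ge N_0$, the $N$-curb sets are exactly the curb sets, and each such set $C$ is robust: $B^i(w)\subseteq C^i$ whenever at most one of the $N$ entries of $w$ lies outside $C^{-i}$.*

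*(b) In a weakly acyclic game with unique best replies to pure profiles, the minimal $N$-curb sets are the strict Nash equilibria, for every $N$.*

*Proof.* (a) Regularity means that none of the finitely many numbers
$$\max_{\mu\in\Delta(X)}\ \min_{b\ne a^i}\ \big[u^i(a^i,\mu)-u^i(b,\mu)\big]$$
is zero. Each is continuous in payoffs and rises one for one when a constant is added to $u^i(a^i,\cdot)$. It therefore vanishes only on a closed null set.

Curb sets are always $N$-curb. If $C$ is not curb, regularity gives a player $i$ and an action outside $C^i$ that is the unique best reply on a nonempty relatively open subset of $\Delta(C^{-i})$. For large $N$, this subset contains the frequency distribution of a word. If $C$ is curb, compactness shows that no action outside $C^i$ is a best reply to a belief sufficiently near $\Delta(C^{-i})$. This gives robustness.

(b) An $N$-curb set contains every best-reply path that starts in it. So it contains a strict equilibrium, which is itself $N$-curb. ∎

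# Similarity-Based Learning and Similarity Equilibrium

Börgers and Mailath conjecture the following for two players without indifferences.

## Proposition 1

*There is $\varepsilon>0$, independent of $N$ and of the initial history, with the following property. If $\mathbb P[a^i_t(v)=\sigma^i(v)]\ge1-\varepsilon$ for all $i$, all $v\in\Theta^i$ and all $t$ from some period $T$ on, then $\sigma$ is a similarity equilibrium.*

*Proof.* Take $T$ later than the initial history. Fix $i$, $v$ and $b\in A^i$. Put $h=u^i(b,\cdot)-u^i(\sigma^i(v),\cdot)$, extended linearly, and let $L$ bound all payoff differences. Let $p=\mathbb P[\theta^i\in s(v)]$, and define:

- $\mu$, the law of $\sigma^{-i}(\theta^{-i})$ given $\theta^i\in s(v)$;
- $\nu_\tau$, the law of the opponents' actions in period $\tau$, given that $v$ records $\tau$;
- $\mu_t$, the frequency distribution of $w(v)$ in period $t$.

Current signals are independent of the contingent actions $a^j_\tau(\cdot)$. Hence $|h(\nu_\tau)-h(\mu)|\le2L(n-1)\varepsilon$ for $\tau\ge T$.

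A recorded period $\tau\ge T$ is still remembered in period $t$ with probability $q_{t-1-\tau}$, where $q_k=\mathbb P[\mathrm{Bin}(k,p)<N]$. This event depends only on later signals, so
$$\mathbb E\,h(\mu_t)=\sum_{\tau=T}^{t-1}\frac pN\,q_{t-1-\tau}\,h(\nu_\tau)+o(1).$$
The sum $\sum_{k\ge0}q_k$ is the expected waiting time for $N$ successes, namely $N/p$. Thus the total weight tends to one.

Also $\mathbb E\,h(\mu_t)\le L\varepsilon$, because $h(\mu_t)\le0$ whenever $a^i_t(v)=\sigma^i(v)$. Therefore $h(\mu)\le2nL\varepsilon$. As $(\sigma,i,v,b)$ varies, $h(\mu)$ takes finitely many values. Choose $\varepsilon$ so that $2nL\varepsilon$ is below all the positive ones. ∎

# Similarity-Based Learning and Equilibrium Selection

**Definition.** Learning *settles* if, from every initial history, almost surely there is a minimal $N$-curb set $M$ such that:

- from some period on, $a^i_t(v)\in M^i$ for all $i$ and all $v\in\Theta^i$;
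- every profile in $M$ is played infinitely often.

For $\theta,\hat\theta\in E$, write $\theta\to\hat\theta$ if $\theta^i\in s(\hat\theta^i)$ for all $i$. The assumptions of Börgers and Mailath are as follows.

**Assumption (1).** Some $\theta,\hat\theta\in E$ differ only in one coordinate $i$ and satisfy $\theta^i\notin s(\hat\theta^i)$.

**Assumption (2).** For each $\theta\in E$, every signal occurs in a profile reachable from $\theta$ along $\to$.

We use a graded counterpart of (1) and a weakening of (2).

**Definition.** A *ladder of height $k$* consists of signals $z^i_1,\dots,z^i_k$ for each player $i$ such that
$$z^i_p\notin s(z^i_q)\quad\text{whenever }p<q,\qquad\text{and}\qquad\prod_i\{z^i_1,\dots,z^i_k\}\subseteq E.$$
The ladder is *two-sided* if $z^i_p\notin s(z^i_q)$ whenever $p\neq q$.

**Definition.** A set $S$ of signals is *saturated* if, whenever $\theta\in E$ and $\theta^j\in S$ for all $j\ne i$, it contains every $v\in\Theta^i$ with $\theta^i\in s(v)$.

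**Assumption (2′).** A saturated set that contains all coordinates of some $\theta\in E$ contains every signal.

Assumption (2) implies (2′), because membership in a saturated set propagates along $\to$. Full support of $f$ also implies (2′), whatever the similarity sets, as one sees by varying one coordinate of $\theta$.

## Proposition 2 (Main Result)

*Consider any finite game, and suppose there is a ladder of height $m=\min_i|A^{-i}|$.*

*(a) Under Assumption (2), learning settles for every $N\ge1$.*

*(b) Under Assumption (2′), if the game is regular, learning settles for every $N\ge N_0$, and the limit set is a minimal curb set.*

*Both statements also hold if there is instead a two-sided ladder of height $1+2\sum_{i<n}(|A^i|-1)$.*

- Suppose that signals lie on the grid $0,0.01,\dots,1000$, each is similar to itself and its immediate neighbours, and $f$ has full support. Then (a) covers every two-player game in which some player has at most 50,001 actions.
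- Part (b) needs no similarity between distinct signals. Take a $2\times2$ game with two strict equilibria, two signals per player, full support and $s(v)=\{v\}$. Assumption (2) fails, yet for large $N$ play converges to a signal-independent strict equilibrium.

The proof has two parts. The ladder establishes a minimal $N$-curb set at one signal profile, and this set then spreads to all signals.

Given an $N$-curb set $M$, call $v\in\Theta^i$ *clean* if $w(v)$ is a word over $M^{-i}$. Call $\theta\in E$ clean if all its coordinates are clean. A recurrent class $R$ *exhibits* $M$ if some $\theta\in E$ is clean at some state of $R$, and each profile in $M$ is played with positive probability at some state of $R$.

**Lemma 2.** *Under either ladder hypothesis, every recurrent class exhibits a minimal $N$-curb set.*

*Proof.* Suppose that $R$ exhibits none. Consider the first hypothesis, and number the players so that $|A^{-n}|=m$.

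For a ladder $Z$, a *$Z$-move* is a positive-probability transition in which all players receive signals from $Z$. At a given state, $Z$ *offers* $d\in A^{-n}$ if each player $i<n$ has a signal $z$ in $Z$ with $d^i\in B^i(w(z))$.

*Claim.* Let $Z$ have height $k$, and let $D\subseteq A^{-n}$ have $k$ elements. From every state of $R$, some finite sequence of $Z$-moves leads to a state at which $Z$ offers a profile outside $D$.

For $k=m$ the Claim is absurd, so proving it completes the argument. We use induction on $k$. Suppose that the Claim fails at some state, and let $V\subseteq R$ be the set of states reachable from it by $Z$-moves. Throughout $V$, the ladder offers only profiles in $D$.

*The case $k=1$.* Write $D=\{d\}$. In every $Z$-move, the players $i<n$ play $d$. After $N$ moves, the memory of $z^n_1$ is $(d,\dots,d)$ and remains so. Player $n$ can then play any sequence of actions from $C^n=B^n[\{d\}]$.

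Put $M=\{d\}\times C^n$. For $i<n$, every word over $M^{-i}$ is the memory of $z^i_1$ at some state of $V$, so $B^i[M^{-i}]=\{d^i\}$. Thus $M$ is $N$-curb, and it is minimal by the definition of $C^n$. The class $R$ exhibits $M$, a contradiction.

*The case $k\ge2$.* Call $z^i_k$ the *top* signal of player $i$. Let $Z'$ be the ladder without the top signals. Applying the induction hypothesis to $Z'$ and $D\setminus\{d\}$ gives:

> (†) For every $d\in D$ and every state of $V$, some sequence of $Z'$-moves leads to a state at which $Z'$ offers $d$.

By the ladder property, a $Z$-move changes player $i$'s top memory only if she receives her top signal.

*Step 1: Any word over $X^n=D$ can be written into player $n$'s top memory without changing the other top memories.*

To append an entry $d$, apply (†). Then give player $n$ her top signal, and let the others play $d$ at the signals of $Z'$ that offer it. Do this for each of the $N$ entries.

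Put $C^n=B^n[D]$. For $i<n$, let $X^i$ be the projection of $D\times C^n$ onto $A^{-i}$.

*Step 2: For $i<n$, any word over $X^i$ can be written into player $i$'s top memory, changing no top memory except those of $i$ and $n$.*

Suppose that the next entry is the projection of $(d,c)$. By Step 1, give player $n$'s top signal a memory at which it can play $c$. Next apply (†) to $d$. Then give $i$ and $n$ their top signals. Let $n$ play $c$, and let each remaining player $j$ play $d^j$ at a signal of $Z'$. This appends the required entry, and none of the preparatory moves changed $i$'s top memory.

*Step 3.* Use Step 2 for $i=1,\dots,n-1$, and then Step 1. This shows that any words over $X^1,\dots,X^n$ are simultaneously the top memories at some state of $V$.

Put $C^i=B^i[X^i]$ for all $i$. Every profile in $C^{-n}$ is then offered somewhere in $V$, so $C^{-n}\subseteq D$. Consequently $C^{-i}\subseteq X^i$ for every $i$, and $C$ is $N$-curb.

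Choose a minimal $N$-curb set $M\subseteq C$. The product $\prod_iB^i[M^{-i}]$ is an $N$-curb subset of $M$, so it equals $M$. By writing suitable words over the sets $M^{-i}$, we can therefore make the top profile clean and have it play any given element of $M$. So $R$ exhibits $M$. This contradiction proves the Claim.

*Two-sided ladders.* Here we prove the Claim for nonempty product sets $D=\prod_{i<n}D^i$ and two-sided ladders of height $k=1+2\sum_{i<n}(|D^i|-1)$. Only (†) needs a new argument.

For $i=1,\dots,n-1$ in turn, we find a signal of $Z'$ that can play $d^i$ and set it aside. If $|D^i|=1$, any of player $i$'s signals in $Z'$ will do. Otherwise, the signals of $Z'$ not yet set aside contain a two-sided ladder of height $k-2$. Apply the induction hypothesis to that ladder, with $d^i$ deleted from $D^i$. The resulting profile lies in $D$, so its $i$th coordinate is $d^i$. By two-sidedness, signals set aside record none of the later moves. This proves (†), and $D=A^{-n}$ again gives the contradiction. ∎

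**Lemma 3.** *Let $R$ exhibit $M$. Suppose that (2) holds, or that (2′) holds and $M$ is robust. Then all signals are clean at all states of $R$.*

*Proof.* Once all signals are clean, they stay clean. It therefore suffices to find one such state in $R$.

Assume (2). Repeating a clean $\theta$ for $N$ periods produces only profiles in $M$. This keeps clean signals clean, and it cleans every $\hat\theta$ with $\theta\to\hat\theta$. Iterating cleans all signals.

Now assume (2′) and robustness. Choose a maximal nonempty $F\subseteq E$ whose members are simultaneously clean at some state of $R$, and start at that state. Let $S$ consist of all signals $v\in\Theta^i$, for any $i$, such that $\theta^i\in s(v)$ for some $\theta\in F$.

A *rinse* repeats each member of $F$ for $N$ periods. Suppose that, before a rinse, each signal occurring in $F$ has at most one entry outside the relevant $M^{-i}$. By robustness and induction over periods, the rinse produces only profiles in $M$. It therefore leaves every signal in $S$ clean.

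Let $\theta\in E$ satisfy $\theta^j\in S$ for all $j\ne i$. Rinse once, and then do the following $N$ times: draw $\theta$ for one period, and rinse. Each inserted period adds at most one entry to any memory, so every rinse works as described. In each inserted period, the opponents of $i$ have clean signals and play in $M^{-i}$.

Thus $\theta^i$ records at least $N$ entries, all in $M^{-i}$. At the end, all members of $F\cup\{\theta\}$ are clean, so $\theta\in F$ by maximality. This shows that $S$ is saturated. By (2′) it contains every signal, and one rinse cleans them all. ∎

*Proof of Proposition 2.* Almost surely the chain enters a recurrent class $R$ and then makes each positive-probability transition of $R$ infinitely often. By Lemma 2, $R$ exhibits a minimal $N$-curb set $M$. By Lemma 3, together with Lemma 1(a) in case (b), all signals are clean throughout $R$. Both requirements for settling follow. ∎

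With strategic complements, no ladder is needed.

## Proposition 3

*Let there be two players with linearly ordered action sets, strictly increasing differences, and unique best replies to pure actions. Assume (1) and (2). For every $N$ and every initial history, almost surely there is a strict Nash equilibrium $a$ such that, from some period on, $a^i_t(v)=a^i$ for both players $i$ and all $v\in\Theta^i$.*

A $2\times2$ game with strict equilibria $(A,A)$ and $(B,B)$ satisfies these payoff conditions with $A<B$. The selection result of Börgers and Mailath is this special case.

*Proof.* Let $g^i(w)=\max B^i(w)$. It depends only on frequencies. By strictly increasing differences, it weakly rises when an entry is replaced by a weakly larger one. Start in a recurrent class $R$, and let the players choose according to $g$ throughout.

*Step 1: Two signals that occur together can be updated separately.* Let $Q\subseteq E$ be a strongly connected component of $\to$ that no arrow leaves. For $v\in\Theta^i$, put $U(v)=\{\theta\in Q:\theta^i\in s(v)\}$. This set is nonempty by (2).

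Suppose that $U(x)=U(y)$ for every $(x,y)\in E$. Then every member of $E$ receives an arrow from $Q$, so $Q=E$. For the profiles in (1), with $j\neq i$, we get $\theta\in U(\theta^j)=U(\hat\theta^i)$. This contradicts $\theta^i\notin s(\hat\theta^i)$.

After exchanging the players if necessary, there is therefore $(x,y)\in E$ with $U(y)\not\subseteq U(x)$. Take a path in $Q$ from $U(x)$ to $U(y)\setminus U(x)$, and start it at its last visit to $U(x)$. This gives $e_0\to\dots\to e_k$ with
$$e_0\in U(x),\qquad e_1,\dots,e_k\notin U(x),\qquad e_k\in U(y).$$

*Step 2: Both signals can be stopped at a peak.* Draw $e_0,\dots,e_k$ in consecutive blocks of at least $N$ periods each. After the first $N$ periods, the signals received always remember exactly the last $N$ periods. Play therefore follows the single recursion $a^i_t=g^i(a^j_{t-N},\dots,a^j_{t-1})$, which eventually cycles. Let $\bar a^i$ be player $i$'s largest action on the cycle.

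End the first block when the last $N$ periods lie on the cycle and player 1's next action is $\bar a^1$. The memory of $x$ does not change in the later blocks. End the last block when player 2's next action is $\bar a^2$. At that point,
$$g^1(w(x))\ge\max w(y),\qquad g^2(w(y))\ge\max w(x).$$

*Step 3.* Now repeat $(x,y)$. In each period, both memories replace their oldest entry by a weakly larger one. So both actions weakly rise, and the two inequalities persist. Play becomes constant at a profile $a$ of mutual best replies, which is strict by uniqueness. Hence $R$ exhibits $\{a\}$, and Lemma 3 applies. ∎

# Similarity-Based Learning and Equilibrium Selection (Counterexample)

Fix two players, arbitrary signals and similarity sets, and $m\ge2$. Put
$$K=\max\{|\Theta^1|,|\Theta^2|\},\qquad\delta=\tfrac12(4K)^{-2m}.$$

Game:

- Player 1 has the $m$ actions $1,3,\dots,2m-1$. Player 2 has the $m+1$ actions $0,2,\dots,2m$.
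- The *safe* actions $0$ and $1$ always pay $0$.
- An action $\ell\ge2$ pays $\delta$ against $\ell-1$ and $\delta-1$ otherwise, except that $2m-1$ also pays $\delta$ against $2m$.

The unique best reply to $\ell<2m$ is $\ell+1$, and the unique best reply to $2m$ is $2m-1$. By Lemma 1(b), the strict equilibrium $(2m-1,2m)$ is the only minimal $N$-curb set.

The game is also regular. If all actions in a set $X$ have the same best reply, that reply is uniquely optimal on $\Delta(X)$. Otherwise, the safe action is uniquely optimal against an even mixture of two actions of $X$ with different best replies. Finally, an action $\ell\ge2$ can be optimal on $\Delta(X)$ only if it is the unique best reply to a member of $X$.

## Proposition 4

*In this game, let $N\ge1/\delta$. Start from a history that contains only safe actions and fills all memories. If action $2m$ is ever played, then player 2 has signals $y_1,\dots,y_m$ such that:*

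*(i) $s(y_p)\not\subseteq\bigcup_{q>p}s(y_q)$ for every $p<m$;*

*(ii) $y_p\notin s(y_q)$ whenever $q\ge p+2$.*

Read backwards, (i) is the condition behind the Grundy domination number (Brešar, Gologranc, Milanič, Rall and Rizzi, Dominating Sequences in Graphs, *Discrete Mathematics*, 2014).

*Proof.* Put $r=\lfloor\delta N\rfloor+1$ and $c_\ell=(4K)^\ell r$. Since $r\le2\delta N$, we have
$$4Kr\le c_\ell\le N-r\qquad(1\le\ell\le2m-1).$$
Let $T$ be the first period in which $2m$ is played, and let $v_{2m}$ be the signal that plays it. Comparison with the safe action gives:

> (‡) Up to and including period $T$, a signal that plays $\ell\ge2$ remembers fewer than $r$ entries other than $\ell-1$.

We construct time intervals $J_1\subseteq\dots\subseteq J_{2m-1}$ before $T$, and signals $v_2,\dots,v_{2m-1}$, with these properties:

- (A) For $1\le\ell<2m$, action $\ell$ is played exactly $c_\ell$ times in $J_\ell$.
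- (B) For $2\le\ell\le2m$, signal $v_\ell$ records fewer than $r$ entries other than $\ell-1$ in $J_{\ell-1}$.
- (C) For $2\le\ell<2m$, within $J_\ell$, signal $v_\ell$ plays $\ell$ at least $4c_{\ell-1}$ times and records $\ell-1$ at least $c_{\ell-1}$ times.

The *span* of a memory is the interval from its oldest to its newest period. By (‡), the span of $w(v_{2m})$ in period $T$ contains more than $N-r$ plays of $2m-1$. Let $J_{2m-1}$ be a subinterval with exactly $c_{2m-1}$ of them.

Given $J_\ell$ with $\ell\ge2$, some signal $v_\ell$ plays $\ell$ at least $c_\ell/K=4c_{\ell-1}$ times in it. A signal records every period in which it is received. At the last of these plays, its memory therefore includes at least $4c_{\ell-1}-1$ periods of $J_\ell$. By (‡), at least $c_{\ell-1}$ of them have entry $\ell-1$. Intersect $J_\ell$ with the span of this memory, and let $J_{\ell-1}$ be a subinterval with exactly $c_{\ell-1}$ plays of $\ell-1$. Properties (A)–(C) follow.

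Set $y_p=v_{2p}$. For $p<q$, write $\ell=2p$ and $\ell'=2q$, so that $J_\ell\subseteq J_{\ell'-1}$.

(i) By (C), some $z\in s(v_\ell)$ is received in at least $r$ periods of $J_\ell$ in which player 1 plays $\ell-1$. By (B), $z\notin s(v_{\ell'})$ for every even $\ell'>\ell$.

(ii) Suppose that $\ell'\ge\ell+4$ and $v_\ell\in s(v_{\ell'})$. Then $v_{\ell'}$ records all plays of $\ell$ by $v_\ell$. By (B) and (C), player 1 plays $\ell'-1$ against $\ell$ at least $4c_{\ell-1}-r\ge K(r+1)$ times in $J_\ell$.

Some signal $x$ of player 1 does so in $r+1$ of these periods. Since $\ell\ne\ell'-2$, (‡) implies that in the last of them $x$ has forgotten the first. Its entire memory then comes from $J_\ell\subseteq J_{\ell'-2}$. By (‡) again, action $\ell'-2$ is played more than $N-r\ge c_{\ell'-2}$ times in $J_{\ell'-2}$. This contradicts (A). ∎

## Corollary

*Let there be two players, let $f$ have full support, and let $m\ge2$. Consider the property*

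> $(P_m)$ *In every regular game with $\min\{|A^1|,|A^2|\}\le m$, learning settles for all sufficiently large $N$.*

*(a) A ladder of height $m$ is sufficient for $(P_m)$, and a ladder of height $\lceil m/2\rceil$ is necessary.*

*(b) If similarity is transitive, $(P_m)$ holds if and only if each player has at least $m$ distinct similarity sets $s(v)$.*

*(c) A ladder of height $m-1$ is not sufficient for $(P_m)$, even under Assumption (2) and with symmetric similarity.*

*Proof.* If $(P_m)$ holds, action $2m$ is eventually played in the game above when $N$ is large. Applying Proposition 4 with the players in either role gives each player a sequence satisfying (i) and (ii).

(a) Sufficiency is Proposition 2(b). For necessity, take $y_1,y_3,\dots$ from each player's sequence.

(b) Condition (i) gives $m$ distinct similarity sets. Conversely, list $m$ signals with distinct similarity sets in weakly decreasing order of the sizes of these sets. If $z_p\in s(z_q)$ with $p<q$, transitivity gives $s(z_p)\subseteq s(z_q)$. The two sets would then be equal, which is impossible. So the two players' lists form a ladder of height $m$.

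(c) Give each player the signals $z_0,\dots,z_{m-1}$. Let $s(z_0)$ contain all of them, and let $s(z_p)=\{z_0,z_p\}$ for $p\ge1$. Assumption (2) holds because $\theta\to(z_0,z_0)\to\hat\theta$ for all $\theta$ and $\hat\theta$. The signals $z_1,\dots,z_{m-1}$ form a ladder of height $m-1$. Every similarity set has at least two elements, so (i) would require at least $m+1$ signals. Hence $(P_m)$ fails. ∎

- For $m=3$, the structure in (c) satisfies both (1) and (2). Yet in the $3\times4$ game above, for all large $N$ and from the initial histories of Proposition 4, the unique pure equilibrium is never played. Extending the selection result to all finite games therefore requires more than these two assumptions.
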